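\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thrm}{Theorem}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}[1]{\par\smallskip\noindent{\bf Proof of #1:} }
\newcommand{\epf}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Sharp Limits on Mismatched Blow-Up Functions in Prescribed-Time Interconnections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subsystems of a prescribed-time network may be driven by different blow-up functions. Krishnamurthy, Khorrami, and Tzes proved convergence of such networks under a small-gain condition when these functions are polynomially bounded. We determine how much mismatch can be tolerated when the Lyapunov inequalities of the subsystems have linear decay and their coupling, which may be time-varying, has gain at most $\kappa<1$ in the $p$-norm. If the blow-up functions range over $[L,U]$ on a time interval, the unforced response is amplified by at most $(5/\kappa)(U/L)^\gamma$. We characterize $\gamma$ for every $1\le p<\infty$; for $p=2$, we have $2\gamma=(1-\sqrt{1-\kappa^2})/(1+\sqrt{1-\kappa^2})$. Linear examples with time-varying couplings show that no smaller exponent is valid for all network sizes. For this class of networks, exact thresholds follow: an exponential growth rate for convergence and a finite polynomial degree for disturbance rejection. We also consider constant diagonally stable matrices with blow-up functions between the $m$th and $k$th powers of $T/(T-t)$, where $1<m\le k$. All such systems reject bounded additive disturbances by the prescribed time $T$ if and only if $k\le 3m$. For $k>3m$, two scalar subsystems and a constant disturbance suffice to make every solution unbounded.
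\end{abstract}

\section{Introduction}

Prescribed-time controllers bring the state to the origin at a time $T$ fixed by the designer. They do so through gains, called blow-up functions, that increase to infinity as $t\to T$ \cite{SWHK,KKK,SYL}. A basic feature of these controllers is that bounded matched disturbances are rejected completely by time $T$ \cite{SWHK}. When controllers are designed separately for the parts of a network, each part has its own blow-up function, and in general no single change of time variable removes all of them.

This situation was studied by Krishnamurthy, Khorrami, and Tzes \cite{KKT}, in the spirit of the small-gain theorem for input-to-state stable (ISS) systems \cite{JTP}. Their most general feedback result \cite[Theorem 6]{KKT} starts from the Lyapunov inequalities
\begin{align}
\dot V_i\le\varphi_i(t)\Big[-a_iV_i+\sum_{j\ne i}b_{ij}V_j\Big],\qquad i=1,\ldots,N. \label{eq:source}
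\end{align}
It assumes that the coefficient matrix is diagonally stable and that each $\varphi_i$ lies between a multiple of $\xi^2$ and a polynomial in $\xi$, where $\xi=T/(T-t)$. The proof shows that a weighted sum of the quotients $V_i/\varphi_i$ decays exponentially in $\xi$. The polynomial bound then absorbs the factor $\varphi_i$ that is lost in returning to $V_i$.

For constant nonnegative $b_{ij}$, this loss can be avoided by a known weighted maximum norm argument (Remark 1). However, the proof in \cite{KKT} also applies to two classes for which that argument is not available:
\begin{itemize}
\item Time-varying or state-dependent couplings that satisfy a sum-type small-gain condition (cf.\ \cite{DIW}) with fixed weights. Time-varying dependencies in the Lyapunov inequalities are proposed in \cite{KKT} as a subject for further work.
\item Linear interconnections whose matrix is diagonally stable and has off-diagonal entries of both signs. Here one divides the terms of a quadratic Lyapunov function by the $\varphi_i$.
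\end{itemize}
These classes satisfy a small-gain condition in the $1$-norm and in the $2$-norm, respectively.

In this paper, we find how much of the loss is real under a small-gain condition in any $p$-norm, $1\le p<\infty$. The argument of \cite{KKT} bounds the amplification by the power $1/p$ of the range of the blow-up functions. We prove the bound with a strictly smaller exponent $\gamma$ and a constant independent of $N$ (Theorems~\ref{th:peak} and~\ref{th:upper}). We then construct linear networks with time-varying couplings that come arbitrarily close to this exponent (Theorem~\ref{th:lower}). For the class of networks of all sizes, this has three consequences (Theorem~\ref{th:thresholds}). Without disturbances, polynomial boundedness can be relaxed to exponential growth, up to an exact rate. With bounded additive disturbances, polynomial boundedness is not sufficient, and there is an exact critical degree. Prescribed-time ISS is guaranteed exactly when the band containing the blow-up functions has bounded relative width. Finally, for the class of constant diagonally stable matrices, the critical degree is three times the degree of the lower bound (Theorem~\ref{th:cubic}). With the lower bound $\xi^2$ of \cite{KKT}, it is six.

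Besides \cite{KKT}, the closest work known to us is that of Sun, Rantzer, Li, and Robertsson \cite{SRLR}. They prove convergence under arbitrary increasing unbounded diagonal gains when the matrix is a constant $H$-matrix with positive diagonal. Their example of failure uses a matrix that is already unstable under suitable constant gains. In our examples, the unforced network is exponentially stable under every constant choice of positive gains. Cascades with a common blow-up function are treated in \cite{ZZWC}. Other limitations of prescribed-time control concern measurement noise \cite{ASHG} and the gain needed for convergence \cite{ACVC}. The latter are lower bounds on the gains, whereas the restrictions found here are upper bounds.

Several of our tools have older sources. Time weights are classical in input-output stability \cite{DV}, and power weights appear in the theory of maximal regularity \cite{AA}. Lemma~\ref{le:clock} is in the spirit of the consistency theorems for Riesz means \cite{CM}. The transfer to ever faster subsystems in Lemma~\ref{le:burst} resembles blow-up in dyadic fluid models \cite{KP}. Example 2 raises a gain when the corresponding coordinate vanishes, a device familiar from the study of $\ddot x+a(t)x=0$ with increasing $a$ \cite{GMP}.

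Section~\ref{sec:prelim} describes the class of interconnections. Section~\ref{sec:exponent} introduces the exponent $\gamma$ and proves the lemmas behind the upper and lower bounds. The main results are in Section~\ref{sec:main}. Section~\ref{sec:examples} gives numerical values and the example with two subsystems, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Fix $T>0$, $p\in[1,\infty)$, and $\kappa\in(0,1)$, and write $\xi=T/(T-t)$. The symbol $\|\cdot\|$ denotes the $p$-norm of a vector and the induced norm of a matrix. Inequalities between vectors, and nonnegativity of matrices, are understood entrywise. The coordinate vectors are $e_i$, and $\mathbf 1$ is the vector of ones.

\begin{definition}
Blow-Up Function \cite{KKT}: A blow-up function is a positive, nondecreasing, continuously differentiable function $\varphi$ on $[0,T)$ such that $\varphi(t)$ and $\int_0^t\varphi$ tend to infinity as $t\to T$.
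\end{definition}

Let $\varphi_1,\ldots,\varphi_N$ be blow-up functions and let $\Phi=\diag(\varphi_1,\ldots,\varphi_N)$. We use two descriptions of an interconnection.
\begin{itemize}
\item Lyapunov inequalities: $V_1,\ldots,V_N$ are nonnegative locally absolutely continuous signals (Lyapunov functions evaluated along a trajectory) such that, almost everywhere,
\begin{align}
\dot V_i\le\varphi_i(t)[-V_i+w_i(t)]+d_i(t),\qquad \|w(t)\|\le\kappa\|V(t)\|. \label{eq:V}
\end{align}
The coupling $w$ and the disturbance $d$ are measurable, and $d$ is locally bounded. By taking absolute values, we may assume $w,d\ge0$.
\item Linear systems: with $B$ measurable,
\begin{align}
\dot x=\Phi(t)[-x+B(t)x]+d(t),\qquad \|B(t)\|\le\kappa. \label{eq:x}
\end{align}
\end{itemize}
If $x$ solves \eqref{eq:x}, then $V_i=|x_i|$ satisfies \eqref{eq:V} with $w_i=|(Bx)_i|$ and disturbance $|d_i|$. The upper bounds will be proved for \eqref{eq:V} and the lower bounds for \eqref{eq:x}.

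If $B\ge0$, then the transition matrix of \eqref{eq:x} is nonnegative, so the comparison principle holds. For vectors $w,z\ge0$ with $z\ne0$, define
\begin{align}
B[w,z]=\|z\|^{-p}\,w\,[z_1^{p-1},\ldots,z_N^{p-1}], \label{eq:rankone}
\end{align}
where the row vector is $\mathbf 1^T$ if $p=1$. This matrix is nonnegative, depends continuously on $(w,z)$, maps $z$ to $w$, and has norm $\|w\|/\|z\|$.

\begin{definition}
Band: A band is a pair $(\ell,R)$, where $\ell$ is a blow-up function with $\dot\ell/\ell^2\to0$ as $t\to T$, and $R:[0,T)\to[1,\infty)$ is continuous and nondecreasing. A function $\varphi$ lies in the band if $\ell\le\varphi\le R\ell$ on $[0,T)$. We write $\Lambda(t)=\int_0^t\ell$.
\end{definition}
For $1<m\le k$, the bounds $\xi^m\le\varphi\le\xi^k$ describe the band $(\xi^m,\xi^{k-m})$.

\begin{definition}
Prescribed-Time ISS (PT-ISS) \cite{SWHK,KKT}: A system with state $x$ and input $\eta$ is PT-ISS if there are a class $\mathcal{KL}$ function $f_1$, a class $\mathcal K$ function $f_2$, and a blow-up function $\mu$ such that all solutions obey
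$\|x(t)\|\le f_1(\|x(0)\|,\mu(t)-\mu(0))+f_2(\sup_{[0,t)}\|\eta\|)$.
\end{definition}

\noindent{\bf Remark 1:} Consider \eqref{eq:source} with constants $a_i>0$ and with coefficients $b_{ij}\ge0$ that may depend on time and state. Let $A$ have diagonal entries $-a_i$ and off-diagonal entries $b_{ij}$. The only property of $A$ used in the proof of \cite[Theorem 6]{KKT} is that $qA\le-\delta q$ for a constant positive row vector $q$ and a small constant $\delta>0$. Under this condition, the signals $q_ia_iV_i$ satisfy \eqref{eq:V} with blow-up functions $a_i\varphi_i$, $w_i=q_i\sum_{j\ne i}b_{ij}V_j$, $p=1$, and $\kappa=1-\delta/\max_ia_i$.

If $A$ is moreover constant, there is also a positive column vector $v$ with $Av\le-\delta'v$ for some $\delta'>0$. Then $\max_iV_i/v_i$ decays at least at the rate $\delta'\min_i\varphi_i$, as in \cite[Theorem 2]{SRLR}, and no upper bound on the $\varphi_i$ is needed. Our lower bounds therefore necessarily use either varying coefficients or coefficients of both signs.

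\section{Weighted Gains and the Mismatch Exponent}\label{sec:exponent}

For a measurable function $g\ge0$ on $(0,\infty)$, let $(Hg)(s)=\int_s^\infty e^{s-r}g(r)\,dr$. This is the response of $\dot v=-v+w$, written in terms of the time $s$ that remains before a chosen instant. For bounded $g$, the function $y=Hg$ is the bounded solution of $y'=y-g$.

\begin{definition}
Weighted Gain and Mismatch Exponent: For $0<\theta<1$, the weighted gain $K_p(\theta)$ is the least constant such that
\begin{align}
\int_0^\infty s^{\theta-1}(Hg)^p\,ds\le K_p(\theta)^p\int_0^\infty s^{\theta-1}g^p\,ds\qquad\mbox{for all } g\ge0. \label{eq:K}
\end{align}
The mismatch exponent $\gamma=\gamma_p(\kappa)$ is the solution of $\kappa K_p(p\gamma)=1$.
\end{definition}

\begin{lemma}\label{le:K}
The mismatch exponent exists, is unique, and satisfies $0<\gamma\le\kappa^p/p$. For $0<\beta<\gamma$, we have $\kappa K_p(p\beta)>1$. Moreover,
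\begin{align}
K_1(\theta)=\sup_{r>0}\int_0^1re^{-r(1-z)}z^{\theta-1}dz,\qquad
K_2(\theta)=\frac{1+\theta}{2\sqrt\theta},\qquad
\gamma_2(\kappa)=\frac12\cdot\frac{1-\sqrt{1-\kappa^2}}{1+\sqrt{1-\kappa^2}}. \label{eq:formulas}
\end{align}
\end{lemma}

\pf{Lemma~\ref{le:K}} The formula for $K_1$ follows by exchanging the integrals in \eqref{eq:K} and putting $s=rz$. In this formula, $re^{-r(1-z)}$ increases in $z$ and $z^{\theta-1}$ decreases. Chebyshev's integral inequality therefore gives $K_1(\theta)\le1/\theta$. By Jensen's inequality, $(Hg)^p\le H(g^p)$, so $K_p^p\le K_1$. If $g$ is the indicator of $[1,2]$, then $Hg\ge e^{-2}$ on $(0,1)$. Hence
\begin{align}
e^{-2p}/\theta\le K_p(\theta)^p\le1/\theta. \label{eq:Kbounds}
\end{align}
By duality, $K_p(\theta)$ is the supremum of
\[
\int_0^\infty\psi(s)\int_s^\infty e^{s-r}(s/r)^{\theta/p}G(r)\,dr\,\frac{ds}{s}
\]
over nonnegative unit vectors $G$ of $L^p(ds/s)$ and $\psi$ of its dual space. Thus $K_p$ is convex and nonincreasing, and in particular continuous on $(0,1)$. By \eqref{eq:Kbounds}, it takes the value $1/\kappa$ at some $\theta\le\kappa^p$, and it is smaller than $1/\kappa$ for $\theta>\kappa^p$. A convex nonincreasing function can take a value twice only if that value is its minimum. This proves the first two assertions.

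For $p=2$, put $a=(1+\theta)/2$ and $Q(s)=as^\theta/(\theta(s+a))$. Whenever $y'=y-g$, expansion of both sides gives
\[
s^{\theta-1}\Big(\frac{a^2}{\theta}g^2-y^2\Big)+(Qy^2)'=\frac{s^{\theta-1}}{\theta}\Big(ag-\frac{sy}{s+a}\Big)^2 .
\]
Integration proves \eqref{eq:K} with the constant $a^2/\theta$ for bounded $g$ of compact support, and monotone convergence extends it to all $g\ge0$. The right side of the identity vanishes for $y=(s+a)e^{-(1/a-1)s}$ and $g=(s/a)e^{-(1/a-1)s}$, so the constant is attained. Hence $K_2=a/\sqrt\theta$. Finally, $\kappa K_2(\theta)=1$ is equivalent to $\sqrt{1-\kappa^2}=(1-\theta)/(1+\theta)$, which gives $\gamma_2$. \epf

By scaling, $K_p(\theta)$ is also the weighted gain of $\dot v=\varphi(-v+w)$ for every constant $\varphi>0$. The next lemma shows that letting $\varphi$ increase does not make this gain larger. One time weight therefore serves all subsystems, however different their time scales are.

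\begin{lemma}\label{le:clock}
Let $\varphi$ be positive, continuous, and nondecreasing on $[t_0,t^*]$. Let $w\ge0$ be bounded and measurable, and let $v\ge0$ be absolutely continuous with $v(t_0)=0$ and $\dot v\le\varphi(-v+w)$. Then, for $0<\theta<1$,
\begin{align}
\int_{t_0}^{t^*}(t^*-t)^{\theta-1}\big[v^p-K_p(\theta)^pw^p\big]dt\le0. \label{eq:clock}
\end{align}
\end{lemma}

\pf{Lemma~\ref{le:clock}} By comparison, we may assume that $\dot v=\varphi(-v+w)$. Let $\sigma(b)=\int_{t^*-b}^{t^*}\varphi$, $S=\sigma(t^*-t_0)$, and $\tau=\sigma^{-1}$. Note that $\sigma'$ is nonincreasing. Put $g(s)=w(t^*-\tau(s))$ for $s<S$ and $g(s)=0$ otherwise. Then $v(t^*-\tau(s))=(Hg)(s)$. Let $F=(Hg)^p-K_p(\theta)^pg^p$, which is bounded. Since $H$ commutes with left shifts, \eqref{eq:K} gives
\begin{align}
\int_a^S(s-a)^{\theta-1}F(s)\,ds\le0\qquad\mbox{for all } a\in[0,S]. \label{eq:shifted}
\end{align}
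The left side of \eqref{eq:clock} equals $\int_0^S\omega F$, where $\omega=\tau^{\theta-1}\tau'$. We show that $\omega$ is a positive mixture of the weights in \eqref{eq:shifted}.

For $0<a\le S$, let $M(a)=\int_0^a(a-s)^{-\theta}\omega(s)\,ds$. With $b=\tau(a)$, the substitution $s=\sigma(zb)$ gives
\[
M(a)=\int_0^1\Big(\int_z^1\sigma'(rb)\,dr\Big)^{-\theta}z^{\theta-1}dz .
\]
Hence $M$ is positive, bounded, continuous, and nondecreasing. There is thus a finite positive measure $\mu$ on $[0,S]$, with an atom at $0$, such that $\mu([0,a])=M(a)$. Let $c=\int_0^1z^{\theta-1}(1-z)^{-\theta}dz$. Tonelli's theorem gives
\[
c\int_0^s\omega=\int_0^s(s-a)^{\theta-1}M(a)\,da=\int_{[0,s)}\frac{(s-a)^\theta}{\theta}\,d\mu(a)=\int_0^s\int_{[0,r)}(r-a)^{\theta-1}d\mu(a)\,dr .
\]
Therefore $c\,\omega(s)=\int_{[0,s)}(s-a)^{\theta-1}d\mu(a)$ for almost every $s$. Integrating \eqref{eq:shifted} with respect to $\mu$ yields $\int_0^S\omega F\le0$. \epf

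We turn to the converse. An input that nearly attains \eqref{eq:K} is applied at a geometric sequence of speeds. Summing over the speeds turns the integral inequality into a small-gain condition that holds at each instant. A fixed number of subsystems suffices, because each one can be reused at a higher speed.

\begin{lemma}\label{le:burst}
Let $0<\beta<\gamma$. There are an integer $n$ and constants $c>0$ and $D>1$, depending only on $p,\kappa,\beta$, such that for all $L>0$ and $U\ge DL$ the following objects exist on $[0,D/L]$:
\begin{itemize}
\item smooth nondecreasing functions $\varphi_1,\ldots,\varphi_n$, equal to $L$ near the left end and to $U$ near the right end;
\item a continuous matrix $B(t)\ge0$, indexed by $0,\ldots,n$, with $\|B(t)\|\le\kappa$ and equal to $B_*=\kappa e_0e_0^T$ at both ends;
\item a time $t_e$ such that, for every continuous $\varphi_0$ with $0<\varphi_0\le L$ and every $d\ge0$, each nonnegative solution of \eqref{eq:x} satisfies $\|x(t_e)\|\ge c\,(U/L)^\beta x_0(0)$.
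\end{itemize}
\end{lemma}

\pf{Lemma~\ref{le:burst}} By rescaling time, assume $L=1$. Put $\theta=p\beta$.

{\em Step 1: the profile.} By Lemma~\ref{le:K}, $1/\kappa<K_p(\theta)<\infty$. By density, there is a continuous $g\ge0$ with compact support in $(0,\infty)$ such that $\int s^{\theta-1}[\kappa^p(Hg)^p-g^p]\,ds>0$. Multiplying $Hg$ by a cutoff, we obtain a continuous $y$ with $0\le y\le Hg$ such that $y$ and $g$ both vanish outside some interval $(a,b)$, $0<a<b<\infty$, and
\[
\int_0^\infty s^{\theta}\big[\kappa^py(s)^p-g(s)^p\big]\frac{ds}{s}>0 .
\]
As a function of $\log s$, the integrand is continuous with compact support. Its Riemann sums with step $\log r$ therefore converge as $r\downarrow1$, uniformly in the position of the grid. We can thus fix $r>1$ such that
\begin{align}
\sum_{j\in\mathbb Z}r^{j\theta}g(r^js)^p\le\kappa^p\sum_{j\in\mathbb Z}r^{j\theta}y(r^js)^p\qquad\mbox{for all } s>0. \label{eq:riemann}
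\end{align}
Fix $n$ with $r^n>b/a$ and fix $s_0\in(a,b)$ with $y(s_0)>0$. Put $t^*=b+1$ and $D=\max\{r^n,t^*+1\}$. Choose $\epsilon>0$ with
\begin{align}
\epsilon^p(\max y)^p\sum_{j<0}r^{j\theta}\le e^{-pt^*}. \label{eq:seed}
\end{align}

{\em Step 2: the gains.} Let $J\ge n$ be the largest integer with $r^J\le U$. For $0\le j\le J$, assign the interval $I_j=[t^*-br^{-j},\,t^*-ar^{-j}]\subset[1,t^*)$ to subsystem $i(j)=1+(j\bmod n)$. Since $r^n>b/a$, the interval $I_j$ ends strictly before $I_{j+n}$ begins. Hence there are smooth nondecreasing $\varphi_1,\ldots,\varphi_n$, equal to $1$ near $0$ and to $U$ on $[t^*,D]$, such that $\varphi_{i(j)}=r^j$ on $I_j$.

{\em Step 3: a reference trajectory.} Set $w_{i(j)}(t)=\epsilon r^{j\beta}g(r^j(t^*-t))$ on $I_j$, and set each $w_i$ to zero outside the intervals assigned to it. In particular, $w_0=0$. Then $w$ is continuous and vanishes on $[0,1]$. Let $z_0=e^{-t}$, and for $i\ge1$ let $\dot z_i=\varphi_i(-z_i+w_i)$ with $z_i(0)=0$. Clearly $z\ge0$. On $I_j$, the function $\epsilon r^{j\beta}(Hg)(r^j(t^*-t))$ solves the equation of $z_{i(j)}$ and vanishes at the left end. Hence
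\begin{align}
z_{i(j)}(t)\ge\epsilon r^{j\beta}y(r^j(t^*-t))\qquad\mbox{on } I_j. \label{eq:zlower}
\end{align}
Let $t_e=t^*-s_0r^{n-J}$, which lies in the interior of $I_{J-n}$. Take $t\le t_e$ and put $s=t^*-t$. For $j>J$, we have $r^js>r^na>b$, so $y(r^js)=0$. The intervals that contain $t$ belong to distinct subsystems. Thus \eqref{eq:zlower} and \eqref{eq:seed} give
\[
\|z(t)\|^p\ge e^{-pt^*}+\epsilon^p\sum_{j=0}^Jr^{j\theta}y(r^js)^p\ge\epsilon^p\sum_{j\in\mathbb Z}r^{j\theta}y(r^js)^p,
\qquad
\|w(t)\|^p=\epsilon^p\sum_{j=0}^Jr^{j\theta}g(r^js)^p .
\]
By \eqref{eq:riemann}, $\|w\|\le\kappa\|z\|$ on $[0,t_e]$. Also, \eqref{eq:zlower} with $j=J-n$ gives $\|z(t_e)\|\ge cU^\beta$, where $c=\epsilon y(s_0)r^{-(n+1)\beta}$.

{\em Step 4: closing the loop.} Let $B=(1-t)B_*$ on $[0,1]$ and $B=B[w(t),z(t)]$ on $[1,t_e]$. On $[t_e,D]$, interpolate linearly from $B(t_e)$ to $B_*$. This matrix is continuous and nonnegative, and its norm is at most $\kappa$. On $[0,t_e]$, we have $Bz\ge w$ and $\dot z_0\le-\varphi_0z_0$, so $\dot z\le\Phi[-z+Bz]$. By comparison, $x(t_e)\ge x_0(0)z(t_e)$. \epf

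The last lemma allows infinitely many such bursts to be placed in a given band.

\begin{lemma}\label{le:glue}
Let $(\ell,R)$ be a band with $R$ unbounded, and let $D>0$. Let $t_\nu\to T$ be chosen successively, each sufficiently close to $T$ given the earlier ones. Put
\[
L_\nu=2\ell(t_\nu),\qquad U_\nu=\tfrac12R(t_\nu)\ell(t_\nu),\qquad W_\nu=[t_\nu,t_\nu+D/L_\nu].
\]
Then the windows $W_\nu$ are disjoint subsets of $[0,T)$, and $\ell<L_\nu$ on $W_\nu$. Moreover, there is a function $\phi$ outside the windows, determined before $t_\nu$ by $t_1,\ldots,t_\nu$, with the following property. Extend $\phi$ to each $W_\nu$ by any smooth nondecreasing function equal to $L_\nu$ near the left end and to $U_\nu$ near the right end. The result is a blow-up function in the band.
\end{lemma}

\pf{Lemma~\ref{le:glue}} Take $t_1$ so late that $R(t_1)\ge8$ and $|(1/\ell)'|\le1/(2D)$ on $[t_1,T)$. Since $1/\ell\to0$, we have $T-t_\nu\ge2D/\ell(t_\nu)$. Hence $W_\nu\subset[0,T)$, and $\ell\le\frac43\ell(t_\nu)<L_\nu\le U_\nu/2$ on $W_\nu$. Require also that $\ell(t_{\nu+1})>U_\nu$, which makes the windows disjoint.

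Suppose that $f\le g$ are nondecreasing $C^1$ functions that lie in the band on some interval. One can pass from $f$ to $g$ there by $(1-\chi)f+\chi g$, where $\chi$ is a smooth nondecreasing step from $0$ to $1$. The result is nondecreasing and stays in the band. Start with $\phi=\ell$ and pass to $L_1$ just before $t_1$. After $W_\nu$, start with $U_\nu$, pass to $2\ell$ on the interval where $\ell\le U_\nu\le2\ell$, and pass to $L_{\nu+1}$ just before $t_{\nu+1}$. \epf

\section{Feedback Interconnections with Different Blow-Up Functions}\label{sec:main}

Throughout this section, $\gamma=\gamma_p(\kappa)$. We first prove the upper bounds, then the matching lower bound, and then read off the thresholds.

\begin{thrm}\label{th:peak}
Consider \eqref{eq:V} with $d=0$. Let $0\le t_0\le t_1<T$, and suppose that $0<L\le\varphi_i\le U$ on $[t_0,t_1]$ for all $i$. Then
\begin{align}
\|V(t_1)\|\le\frac5\kappa\Big(\frac UL\Big)^{\gamma}\|V(t_0)\| . \label{eq:peak}
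\end{align}
No smaller exponent is valid for all $N$, even with a constant that depends on $N$.
\end{thrm}

\pf{Theorem~\ref{th:peak}} Put $\theta=p\gamma$ and $t^*=t_1+1/U$. We keep the signals on $[t_0,t_1]$ and give them an artificial past and future, so that they are defined on $[t_0-1/L,t^*]$. Extend each $\varphi_i$ by its end values. Set $w_i=V_i(t_0)/(1-e^{-1})$ on $[t_0-1/\varphi_i(t_0),t_0)$, and set $w_i=0$ at earlier times and after $t_1$. Outside $[t_0,t_1]$, continue $V_i$ by the equation $\dot V_i=\varphi_i(-V_i+w_i)$. The extension is nonnegative, $V_i(t_0-1/L)=0$, and $V_i\ge e^{-1}V_i(t_1)$ on $[t_1,t^*]$.

Apply Lemma~\ref{le:clock} to each subsystem and add. Since $K_p(\theta)=1/\kappa$,
\[
\int_{t_0-1/L}^{t^*}(t^*-t)^{\theta-1}\big[\|V\|^p-\kappa^{-p}\|w\|^p\big]dt\le0 .
\]
The integrand is nonnegative on $[t_0,t_1]$ by \eqref{eq:V}. Before $t_0$, the weight is at most $(t_0-t)^{\theta-1}$. Therefore
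\[
e^{-p}\|V(t_1)\|^p\,\frac{U^{-\theta}}{\theta}\le\frac{\|V(t_0)\|^p}{\kappa^p(1-e^{-1})^p}\,\frac{L^{-\theta}}{\theta}.
\]
As $e/(1-e^{-1})<5$, this proves \eqref{eq:peak}. For the last assertion, use Lemma~\ref{le:burst} with $\beta$ close to $\gamma$, a fixed $L>D/T$, $\varphi_0=L$, and $x(0)=e_0$. Continue the gains as blow-up functions after time $D/L$, and let $U\to\infty$. \epf

\begin{thrm}\label{th:upper}
Consider \eqref{eq:V} with all $\varphi_i$ in the band $(\ell,R)$, and let $0<\lambda<1-\kappa$. There is a constant $C$, depending only on $p,\kappa,\ell,\lambda$, such that
\begin{align}
\|V(t)\|\le CR(t)^\gamma\Big[e^{-\lambda\Lambda(t)}\|V(0)\|+\frac{1}{\ell(t)}\sup_{[0,t]}\|d\|\Big],\qquad 0\le t<T. \label{eq:upper}
\end{align}
\end{thrm}

\pf{Theorem~\ref{th:upper}} Below, $C$ denotes constants with the stated dependence. Let $X(t,s)$ be the transition matrix of a system of the form \eqref{eq:x}. For $s\le t$ and $\Delta=\Lambda(t)-\Lambda(s)$, we claim that
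\begin{align}
\|X(t,s)\|\le CR(t)^\gamma\,\frac{\ell(s)}{\ell(t)}\,e^{-\lambda\Delta}. \label{eq:X}
\end{align}
Let $x$ be an unforced solution. Following \cite{KKT}, put $E=\sum_i|x_i|^p/\varphi_i$. Monotonicity of the $\varphi_i$ and H\"older's inequality give
\begin{align}
\dot E\le-p(1-\kappa)\|x\|^p\le-p(1-\kappa)\ell E. \label{eq:E}
\end{align}
Suppose that $\Delta\ge1$, and define $t'\in[s,t)$ by $\Lambda(t)-\Lambda(t')=1$. Then $t-t'\ge1/\ell(t)$. Integrate the first inequality in \eqref{eq:E} over $[t',t]$ and use the second on $[s,t']$. This yields a time $r\in[t',t]$ with
\[
\|x(r)\|^p\le\frac{\ell(t)E(t')}{p(1-\kappa)}\le C\,\frac{\ell(t)}{\ell(s)}\,e^{-p(1-\kappa)\Delta}\|x(s)\|^p .
\]
Apply Theorem~\ref{th:peak} on $[r,t]$ with $L=\ell(s)$ and $U=R(t)\ell(t)$. Since $\gamma+1/p\le2$,
\[
\|X(t,s)\|\le CR(t)^\gamma\big(\ell(t)/\ell(s)\big)^2e^{-(1-\kappa)\Delta}.
\]
For $\Delta<1$, the same bound follows from Theorem~\ref{th:peak} on $[s,t]$. Put $\epsilon=(1-\kappa-\lambda)/3$. Near $T$, we have $\dot\ell/\ell\le\epsilon\ell$, so $\ell(t)/\ell(s)\le Ce^{\epsilon\Delta}$ for all $s\le t$. This proves \eqref{eq:X}.

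Now take $B(t)=B[w(t),V(t)]$ from \eqref{eq:rankone}, with $B(t)=0$ when $V(t)=0$. By comparison, $V(t)\le X(t,0)V(0)+\int_0^tX(t,s)d(s)\,ds$. The result follows from \eqref{eq:X} and $\int_0^t\ell(s)e^{-\lambda\Delta}ds\le1/\lambda$. \epf

The next theorem shows that the factor $R^\gamma$ is nearly attained in every band of unbounded width, by one network for three kinds of excitation.

\begin{thrm}\label{th:lower}
Let $0<\beta<\gamma$. There is an $N$, depending only on $p,\kappa,\beta$, such that the following holds for every band $(\ell,R)$ with $R$ unbounded. There are blow-up functions $\varphi_1,\ldots,\varphi_N$ in the band, a continuous matrix $B(t)\ge0$ with zero diagonal and $\|B(t)\|\le\kappa$, and times $t_\nu\le s_\nu<T$ with $t_\nu\to T$ and $\Lambda(s_\nu)-\Lambda(t_\nu)$ bounded, such that the solutions of \eqref{eq:x} satisfy:
\begin{enumerate}
\item[(i)] if $d=0$ and $x(0)=\mathbf 1$, then $\|x(s_\nu)\|\ge R(t_\nu)^\beta e^{-(1-\kappa)\Lambda(t_\nu)}$;
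\item[(ii)] if $d=\mathbf 1$ and $x(0)=0$, then $\|x(s_\nu)\|\ge R(t_\nu)^\beta/\ell(t_\nu)$;
\item[(iii)] if $d=\Phi(t)\mathbf 1$ and $x(0)=0$, then $\|x(s_\nu)\|\ge R(t_\nu)^\beta$.
\end{enumerate}
\end{thrm}

\pf{Theorem~\ref{th:lower}} Let $n,c,D$ be given by Lemma~\ref{le:burst} for the exponent $\beta'=(\beta+\gamma)/2$. Apply Lemma~\ref{le:glue}, and note that $U_\nu/L_\nu=R(t_\nu)/4$. Take the $t_\nu$ so late that $\Lambda(t_\nu)\ge1$, $R(t_\nu)\ge4D$, and
\[
c\,(R(t_\nu)/4)^{\beta'}\ge e^{D\nu}R(t_\nu)^\beta .
\]
Set $\varphi_0=\ell$. Outside the windows, set $\varphi_1=\cdots=\varphi_n=\phi$ and $B=B_*$. On $W_\nu$, use the gains and the matrix of Lemma~\ref{le:burst} for $(L_\nu,U_\nu)$, translated by $t_\nu$, and let $s_\nu$ be the translate of $t_e$. Since $\varphi_0\le L_\nu$ on $W_\nu$, in all three cases we have
\begin{align}
\|x(s_\nu)\|\ge e^{D\nu}R(t_\nu)^\beta x_0(t_\nu). \label{eq:amplify}
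\end{align}

In case (i), $\dot x_0=-(1-\kappa)\ell x_0$ outside the windows and $\dot x_0\ge-\ell x_0$ inside them. As $\int_{W_\nu}\ell\le D$, we obtain $x_0(t_\nu)\ge e^{-(1-\kappa)\Lambda(t_\nu)-D\nu}$. In case (ii), $\dot x_0\ge-\ell x_0+1$, so $x_0(t)\ge(1-e^{-t\ell(t)})/\ell(t)$, which is at least $1/(2\ell(t))$ at $t=t_\nu$. In case (iii), $\dot x_0\ge\ell(1-x_0)$, so $x_0(t_\nu)\ge1-e^{-\Lambda(t_\nu)}\ge1/2$. Since $e^{D\nu}>2$, the three bounds follow from \eqref{eq:amplify}. Also, $\Lambda(s_\nu)-\Lambda(t_\nu)\le D$.

To obtain a zero diagonal, take two copies of every subsystem and use the matrix $\left[\begin{smallmatrix}0&B\\B&0\end{smallmatrix}\right]$. It has the same norm as $B$, and $(x,x)$ is a solution. Thus $N=2n+2$. \epf

\begin{thrm}\label{th:thresholds}
Fix $p$ and $\kappa$, and allow any number of subsystems.
\begin{enumerate}
\item[(a)] {\em Convergence.} Let $d=0$ and consider a band $(\ell,e^{\alpha\Lambda})$ with $\alpha>0$. If $\alpha<(1-\kappa)/\gamma$, then \eqref{eq:V} implies $\|V(t)\|\le Ce^{-\epsilon\Lambda(t)}\|V(0)\|$ for some $C,\epsilon>0$. If $\alpha>(1-\kappa)/\gamma$, then some system \eqref{eq:x} with blow-up functions in the band has an unbounded solution.
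\item[(b)] {\em Disturbance rejection.} Let $\xi^m\le\varphi_i\le\xi^k$ with $1<m\le k$, and put $k^*=m(1+1/\gamma)$. For bounded $d$, \eqref{eq:V} implies that $V(t)\to0$ as $t\to T$ if $k<k^*$, and that $V$ is bounded if $k=k^*$. If $k>k^*$, then some system \eqref{eq:x} with such blow-up functions and a constant $d$ has an unbounded solution.
\item[(c)] {\em PT-ISS.} The systems $\dot x=\Phi(t)[-x+B(t)x+\eta]$ with $\|B\|\le\kappa$ and blow-up functions in a band $(\ell,R)$ are all PT-ISS with respect to $\eta$ if and only if $R$ is bounded.
\end{enumerate}
\end{thrm}

\pf{Theorem~\ref{th:thresholds}} For the first part of (a), use Theorem~\ref{th:upper} with $\alpha\gamma<\lambda<1-\kappa$. For the second, use Theorem~\ref{th:lower}(i) with $\beta<\gamma$ such that $\alpha\beta>1-\kappa$.

In (b), we have $e^{-\lambda\Lambda}\le C\xi^{-m}$. Theorem~\ref{th:upper} therefore gives
\[
\|V(t)\|\le C\xi^{\gamma(k-m)-m}\big(\|V(0)\|+\sup\|d\|\big),
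\]
which settles the case $k\le k^*$. For $k>k^*$, use Theorem~\ref{th:lower}(ii) with $\beta<\gamma$ such that $\beta(k-m)>m$.

In (c), suppose that $R$ is bounded. Then \eqref{eq:X} and $\|\Phi\|\le R\ell$ give $\|x(t)\|\le C\|x(0)\|/\ell(t)+C\sup_{[0,t)}\|\eta\|$, which is PT-ISS with $\mu=\ell$. If $R$ is unbounded, Theorem~\ref{th:lower}(iii) gives an unbounded response to $\eta=\mathbf 1$. \epf

\noindent{\bf Remark 2:} For $p=1$, the unforced networks of Theorem~\ref{th:lower} satisfy \eqref{eq:source} with $V_i=|x_i|$, $a_i=1$, and continuous $b_{ij}(t)\ge0$ such that $\mathbf 1^TA(t)\le-(1-\kappa)\mathbf 1^T$. They thus belong to the class of Remark 1. For $\ell=\xi^2$, we have $\Lambda=T(\xi-1)$, and the estimate in (a) is prescribed-time exponential convergence in the sense of \cite{KKT}. In this class, the polynomial bound can therefore be replaced by $\varphi_i\le\xi^2e^{\alpha T(\xi-1)}$ for every $\alpha<(1-\kappa)/\gamma_1(\kappa)$, and for no $\alpha$ above this value.

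\medskip
The examples so far use time-varying couplings. Disturbance rejection also has a finite critical degree when the coupling is constant.

\begin{thrm}\label{th:cubic}
Let $1<m\le k$. Consider the systems
\begin{align}
\dot x=\Phi(t)Ax+d(t),\qquad \xi^m\le\varphi_i\le\xi^k, \label{eq:const}
\end{align}
where the $\varphi_i$ are blow-up functions, $d$ is bounded, and $A$ is a constant matrix such that $PA+A^TP$ is negative definite for some positive definite diagonal $P$. If $k\le3m$, then every solution of every such system tends to $0$ as $t\to T$. If $k>3m$, then there is such a system with $N=2$, constant $d$, and $\varphi_1\le\varphi_2\le4\varphi_1$, all of whose solutions are unbounded on $[0,T)$.
\end{thrm}

\pf{Theorem~\ref{th:cubic}} Let $k\le3m$ and take $p=2$. The change of variables $x\mapsto P^{1/2}x$ commutes with $\Phi$, so we may assume that $A+A^T$ is negative definite. For large $a>0$, the matrix $B=I+A/a$ then satisfies $\|B\|\le\kappa$ for some $\kappa\in(0,1)$. Thus \eqref{eq:const} has the form \eqref{eq:x}, with the blow-up functions $a\varphi_i$ in the band $(a\xi^m,\xi^{k-m})$. By Theorem~\ref{th:upper}, $\|x\|=O(\xi^{\gamma(k-m)-m})$. This tends to zero because $\gamma<1/2$ and $k-m\le2m$. The system for $k>3m$ is constructed in Example 2. \epf

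\section{Illustrative Examples}\label{sec:examples}

\subsection{Example 1: Values of the Thresholds}
Take $p=2$, $\kappa=4/5$, and $\ell=\xi^2$. By \eqref{eq:formulas}, $\gamma=1/8$, whereas \eqref{eq:E} alone gives the exponent $1/2$. Bounded disturbances are rejected whenever $\xi^2\le\varphi_i\le\xi^k$ with $k<18$. For each $k>18$, a constant disturbance makes some network unbounded. The critical rate in Theorem~\ref{th:thresholds}(a) is $\alpha=8/5$. With the exponent $1/2$, one would obtain only the sufficient conditions $k<6$ and $\alpha<2/5$.

\subsection{Example 2: Two Subsystems with a Constant Coupling}
We complete the proof of Theorem~\ref{th:cubic}. Let $k>3m$ and choose $\beta<1/2$ with $\beta(k-m)>m$. Take $p=2$, $\ell=\xi^m$, $R=\xi^{k-m}$, and
\[
A=\begin{bmatrix}-\epsilon&-1\\1&-\epsilon\end{bmatrix},\qquad d=-e_2,
\]
with a small $\epsilon>0$ to be chosen. Since $A+A^T=-2\epsilon I$, we can take $P=I$.

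{\em One cycle.} Consider $\dot y=\diag(\psi_1,\psi_2)Ay+d$ on $[0,3\pi/8]$, and define an affine map by $\mathcal F(y(0))=4y(3\pi/8)$. First take $\epsilon=0$ and $\psi_2=4$, with $\psi_1=1$ before time $\pi/4$ and $\psi_1=4$ afterwards. Both phases have the equilibrium $e_1/4$, and the product of their transition matrices is
\[
\begin{bmatrix}0&-1\\1&0\end{bmatrix}\begin{bmatrix}0&-1/2\\2&0\end{bmatrix}=\diag(-2,-1/2).
\]
Hence $\mathcal F(y)=\diag(-8,-2)y+3e_1$. Its fixed point is $y^*=e_1/3$, while the equilibrium for unit gains is $\bar y=-A^{-1}d=e_1$.

By Gr\"onwall's inequality, $\mathcal F$ depends continuously on $\epsilon$ and on $(\psi_1,\psi_2)\in L^1$. We may therefore fix $\epsilon>0$ and smooth nondecreasing $\psi_1\le\psi_2$, both equal to $1$ near $0$ and to $4$ near $3\pi/8$, with the following properties. The map $\mathcal F$ has a fixed point $y^*$, its linear part has a real eigenvalue $\zeta$ with a unit left eigenvector $v$, and
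\begin{align}
|\zeta|\ge4^{1+\beta},\qquad \|y^*\|\le1,\qquad v^T(\bar y-y^*)\ge1/2. \label{eq:cycle}
\end{align}
Note that $\|\bar y\|=(1+\epsilon^2)^{-1/2}\le1$. Fix $D_1$ with $e^{-\epsilon D_1}(4/\epsilon+1)\le1/4$.

{\em The blow-up functions.} Apply Lemma~\ref{le:glue} with $D=D_1+2$, and set $\varphi_1=\varphi_2=\phi$ outside the windows. On $W_\nu$, write $L=L_\nu$, and let $J$ be the largest integer with $4^JL\le U_\nu$. Hold both gains at $L$ for the time $D_1/L$. Then run the cycles $j=0,\ldots,J-1$ one after another. Cycle $j$ starts at a time $r_j$, ends at $r_{j+1}=r_j+3\pi/(8\cdot4^jL)$, and uses
\[
\varphi_i(t)=4^jL\,\psi_i\big(4^jL(t-r_j)\big).
\]
The cycles last less than $\pi/(2L)$ in total. In the remaining time, raise both gains together to $U_\nu$. The resulting blow-up functions lie in the band and satisfy $\varphi_1\le\varphi_2\le4\varphi_1$.

{\em Choice of the times.} Outside the windows, the two gains agree and are at least $\ell$. There, $h=\ell\|x\|$ satisfies
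\[
\dot h\le\ell\big[-(\epsilon-\dot\ell/\ell^2)h+1\big].
\]
Every solution of the corresponding differential equation tends to $1/\epsilon$ as $t\to T$. Once the earlier windows are fixed, we can thus take $t_\nu$ so late that $h(t_\nu)\le2/\epsilon$ for all solutions with $\|x(0)\|\le\nu$.

{\em Growth.} For such a solution, put $y_j=4^jLx(r_j)$ in the window $W_\nu$. While both gains equal $L$, the norm of $Lx-\bar y$ decays at the rate $\epsilon L$ from a value at most $4/\epsilon+1$. Hence $\|y_0-\bar y\|\le1/4$. By scaling, $y_{j+1}=\mathcal F(y_j)$. Now \eqref{eq:cycle} gives $|v^T(y_J-y^*)|\ge\frac14\,4^{J(1+\beta)}$. Since $4^J>R(t_\nu)/16$, we conclude that
\[
\|x(r_J)\|\ge\frac{\frac14\,4^{J\beta}-1}{L}\ge\frac{\frac14\big(\xi(t_\nu)^{k-m}/16\big)^\beta-1}{2\,\xi(t_\nu)^m}.
\]
The right side tends to infinity with $\nu$, so every solution is unbounded. \epf

For $m=2$, the two blow-up functions in this example meet the growth conditions of \cite{KKT}, and they never differ by more than a factor of four. If either one is used in both subsystems, then $\frac{d}{dt}\|x\|\le-\epsilon\ell\|x\|+1$ throughout $[0,T)$, and every solution tends to zero. The divergence is thus caused by the mismatch.

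\section{Conclusion}\label{sec:conclusion}
For networks that satisfy the $p$-norm small-gain condition \eqref{eq:V}, the cost of using different blow-up functions is governed by one exponent. This exponent is determined by the gain of a first-order lag under a power weight. It yields the exact growth thresholds for prescribed-time convergence and for disturbance rejection, over networks of arbitrary size with time-varying couplings. For the class of constant diagonally stable matrices, disturbance rejection is guaranteed exactly up to the degree $k=3m$. We have not determined the best exponent for a fixed number of subsystems, or for constant matrices $B$ of a given norm. Convergence exactly at the critical values in Theorem~\ref{th:thresholds}(a) and (b) also remains open.

\end{document}
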